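# ITERATED CONVEX COMPOSITE FUNCTIONS AND SARD'S THEOREM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a mapping from $\mathbb R^n$ to $\mathbb R^d$ obtained by finitely many compositions of smooth mappings, continuous convex functions and locally Lipschitz definable functions. Its critical values can fill an open set. We show that they form a null set for almost every translation of the graphs of the nonsmooth functions, each occurrence being translated separately. The smooth mappings need only be of class $C^{k,\alpha}$ with $k\ge1$ and $k+\alpha>n-d+1$. This is the threshold of the classical theorem, whatever the number of compositions. The convex functions may be defined on Banach spaces, provided that mappings into infinite-dimensional spaces are $C^\infty$. The result applies to the limiting subdifferential. It also holds for the Clarke subdifferential when every convex function that feeds another nonsmooth function is definable or has one real argument, and it can fail for the Clarke subdifferential when two arguments are allowed.

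## INTRODUCTION

Combari, Elhilali Alaoui, Levy, Poliquin and Thibault [6] showed that the composition $f\circ F$ of a lower semicontinuous convex function with a $C^{1,1}$ mapping between Banach spaces retains much of the behavior of a convex function. Under Robinson's qualification condition it is primal lower-nice, and its proximal and Clarke subgradients coincide.

This class has two limitations. It is not stable under subtraction or further composition. It also fails to satisfy Sard's theorem [16], since a construction going back to Whitney [18] gives a convex composite function on $\mathbb R^3$ whose critical values fill an interval. Sard's theorem is what makes regularity conditions hold for almost every right-hand side, and its conclusion is a hypothesis in the convergence theory of subgradient methods [7].

We address both points by considering arbitrary finite compositions
$$
u_j=f_j\big(F_j(x,u_1,\dots,u_{j-1})+y_j\big)-b_j\quad(1\le j\le L),\qquad \varphi_\tau(x)=G(x,u_1,\dots,u_L). \tag{1}
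$$
Here $x\in\mathbb R^n$, the mappings $F_j$ and $G$ are smooth, $G$ has values in $\mathbb R^d$, and each $f_j$ is a continuous convex function or a locally Lipschitz definable function. The parameter $\tau=(y_j,b_j)_{j\le L}$ translates the graphs of the $f_j$. For $L=1$ and $G(x,u)=u$ one recovers a convex composite function. In general the $f_j$ enter with either sign, and $\varphi_\tau$ need not be primal lower-nice or Clarke regular. Differences of convex composite functions, systems of such equations and multilayer networks all have the form (1).

Our main result, Theorem 2.7, says that the critical values of $\varphi_\tau$ form a null set for almost every $\tau$. We assume that the smooth data are $C^{k,\alpha}$ with $k+\alpha>n-d+1$, and that mappings into infinite-dimensional spaces are $C^\infty$. For $d=1$ the critical values have Hausdorff dimension at most $n/(k+\alpha)$. Neither the threshold nor the dimension bound can be lowered even when $L=0$, so generically translated convex functions cost no smoothness, however many of them are composed. We do not settle the endpoint $k+\alpha=n-d+1$, which Bates [2] obtained for smooth mappings.

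Earlier nonsmooth Sard theorems rely on other kinds of structure. They are known for definable functions and mappings [4], [12], for Lipschitz selections from sufficiently smooth families [1], and for differences of convex functions in the plane [13]. Generic qualification conditions were obtained in [17] for finitely many smooth constraints and in [8] for semialgebraic composite problems. It is also known that a difference of convex functions has a null set of critical values after a generic *linear function* is added; this comes from the work of Ewald, Larman and Rogers [9] (see [14]). The perturbation in (1) is of a different kind. It preserves every invariance in $x$ shared by the smooth data, it may have far fewer than $n$ parameters, and it need not move the critical points.

In contrast with the setting of [6], the choice of subdifferential now matters. Theorem 2.7(a) covers the limiting (Mordukhovich) subdifferential, and hence metric regularity. Theorem 2.7(b) covers the Clarke subdifferential when each $f_j$ that feeds a later one is definable or has one real argument. Example 2.10 uses convex functions of two variables and has an interval of Clarke critical values for *every* $\tau$.

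The proof follows Yomdin's scheme [19] of replacing smooth mappings by Taylor polynomials on small cubes. His semialgebraic estimates do not apply to arbitrary convex functions. Instead we approximate the critical values of a polynomial, regarded as functions of its coefficients, by a small number of differences of uniformly Lipschitz convex functions. Fenchel duality then reduces the problem to one about two convex functions, which is handled by the cap covering argument of [9].

## 1. PRELIMINARIES

Throughout, $k\ge1$ is an integer, $0<\alpha\le1$ and $s=k+\alpha$. A mapping is $C^{k,\alpha}$ if its derivatives of order $k$ are locally $\alpha$-Hölder. We write $\partial$ for the Clarke subdifferential, $\partial_M$ for the limiting subdifferential, and $N(C;z)$ for the normal cone to a convex set. For a convex function $g$,
$$\partial_\varepsilon g(p)=\{z: g(p')\ge g(p)+\langle z,p'-p\rangle-\varepsilon\ \text{ for all }p'\}.$$
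Lebesgue outer measure is denoted by $|\cdot|$ and the closed Euclidean unit ball by $\mathbb B$. "Definable" refers to an o-minimal structure on the real field; semialgebraic functions are examples.

Our assumption on (1) is the following.

**(A)** *Each $f_j$ is a continuous convex function on a Banach space $Y_j$, or a locally Lipschitz definable function on a Euclidean space $Y_j$. The mappings $F_j:\mathbb R^{n+j-1}\to Y_j$ and $G:\mathbb R^{n+L}\to\mathbb R^d$ are $C^{k,\alpha}$, and $F_j$ is $C^\infty$ if $\dim Y_j=\infty$.*

The parameter $\tau$ ranges over $\prod_j(Y_j\times\mathbb R)$. A subset of a Banach space is *shy* if it lies in a Borel set all of whose translates are null for some tight Borel probability measure. Countable unions of shy sets are shy, and in finite dimensions the shy sets are the Lebesgue null sets [11]. "Almost every" means outside a shy set.

Fix $\tau$ and $x$, and let $w=(x,u_1,\dots,u_L)$ be given by (1). Regard each $F_j$ as a function of $w$, and put
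$$c_j=F_j(w)+y_j,\qquad \widehat F_j(w)=(F_j(w),u_j).$$
For a choice $q=(q_j)$ of subgradients $q_j\in\partial f_j(c_j)$, define the linear map $A_q:\mathbb R^n\to\mathbb R^d$ by
$$A_q\xi=\nabla G(w)\dot w,\qquad \dot w=(\xi,\dot u_1,\dots,\dot u_L),\qquad \dot u_j=\langle q_j,\nabla F_j(w)\dot w\rangle.$$
The last formula is a recursion, since $F_j$ involves only $x,u_1,\dots,u_{j-1}$.

We call $x$ *critical* if some $A_q$ is not surjective. We call it *Clarke critical* if $0\in\partial\langle\eta,\varphi_\tau\rangle(x)$ for some $\eta\ne0$. The values of $\varphi_\tau$ at such points are its critical values and Clarke critical values.

**1.1. Proposition.** *Assume (A), and let $\eta\in\mathbb R^d$.*

*(a) Every element of $\partial_M\langle\eta,\varphi_\tau\rangle(x)$ has the form $A_q^*\eta$. Every element of $\partial\langle\eta,\varphi_\tau\rangle(x)$ is a convex combination of such vectors.*

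*(b) For each $q$ there are real numbers $\lambda_j$ such that $p_j=\lambda_j(q_j,-1)$ satisfy*
$$\nabla G(w)^*\eta+\sum_j\nabla\widehat F_j(w)^*p_j=(A_q^*\eta,0)\in\mathbb R^n\times\mathbb R^L. \tag{2}$$
*If no $F_i$ depends on $u_j$, then $\lambda_j$ does not depend on $q$.*

*Proof.* The function $g_j=f_j(F_j+y_j)-b_j$ is locally Lipschitz on $\mathbb R^{n+j-1}$. By [5, Theorem 2.3.10], for every real $\lambda$,
$$\partial_M(\lambda g_j)\subset\lambda\,\partial g_j\subset\lambda\nabla F_j^*\,\partial f_j(c_j).$$
The mapping $\varphi_\tau$ is the composition of the mappings $w'\mapsto(w',g_j(w'))$, followed by $G$. Repeated use of the chain rule [15, Theorem 10.49] gives the first assertion of (a). The second follows by taking convex hulls.

The $u_j$-component of the left side of (2) is
$$\langle\eta,\partial_{u_j}G\rangle+\sum_{i>j}\lambda_i\langle q_i,\partial_{u_j}F_i\rangle-\lambda_j.$$
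Choose $\lambda_L,\dots,\lambda_1$ in turn to make these components vanish. Since $\langle p_j,\nabla\widehat F_j(w)\dot w\rangle=0$, pairing with $\dot w$ shows that the $x$-component is $A_q^*\eta$. $\square$

By (a) and the coderivative criterion [15, Theorem 9.43], $\varphi_\tau$ is metrically regular at every point that is not critical.

We need two published results. The first is the projection formula for definable functions.

**1.2. Theorem ([4]).** *Let $f:\mathbb R^m\to\mathbb R$ be locally Lipschitz and definable, and let $r\ge1$. The graph of $f$ has a finite partition into $C^r$ manifolds such that, for every $c$ and every $q\in\partial f(c)$, the vector $(q,-1)$ is normal at $(c,f(c))$ to the manifold containing that point.*

A locally Lipschitz function $\varphi$ on $\mathbb R^n$ *admits a chain rule* if, along every absolutely continuous curve $x(\cdot)$ and for almost every $t$, one has $(\varphi\circ x)'(t)=\langle x^*,x'(t)\rangle$ for all $x^*\in\partial\varphi(x(t))$.

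**1.3. Theorem ([7, Sections 4 and 5]).** *Locally Lipschitz definable functions admit a chain rule. Suppose that $\varphi$ admits a chain rule and that its set of Clarke critical values has empty interior. Let*
$$x_{i+1}=x_i-t_i(x_i^*+e_i),\qquad x_i^*\in\partial\varphi(x_i), \tag{3}$$
*where $t_i\ge0$, $\sum t_i=\infty$ and $\sum t_i^2<\infty$. Assume that, conditionally on the past, the errors $e_i$ have mean zero and uniformly bounded second moments, and that $(x_i)$ is almost surely bounded. Then almost surely $\varphi(x_i)$ converges and every cluster point of $(x_i)$ is Clarke critical.*

A semialgebraic set has *complexity at most $D$* if it is a Boolean combination of sign conditions on at most $D$ polynomials of degree at most $D$. The complexity of a function is that of its graph. We use the following standard facts [3].

- A fixed first-order formula, applied to sets of bounded complexity and arbitrary real parameters, defines sets of bounded complexity.
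- For each $r$, a semialgebraic function on an open set is $C^r$ on an open semialgebraic subset of full measure.
- Up to a null set, a bounded semialgebraic set is a finite union of open cells $\{(p',t):p'\in\Omega_0,\ a(p')<t<b(p')\}$.
- A semialgebraic function of one variable is piecewise monotone.

In the last two statements the number and complexity of the pieces are bounded in terms of the dimension and the original complexity.

Let $DC(K)$ be the class of differences of two $K$-Lipschitz convex functions on a Euclidean space. If $\chi$ and all $a_i,b_i$ are convex and $K$-Lipschitz, then
$$\chi(a_1-b_1,\dots,a_r-b_r)+K\sum_i(a_i+b_i)$$
is convex, as one sees by writing $\chi$ as a supremum of affine functions. This classical observation shows that substituting $r$ functions of class $DC(K)$ into another gives a function of class $DC(K')$, with $K'$ depending only on $K$ and $r$.

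## 2. MAIN RESULT

We begin with four finite-dimensional lemmas. The letter $C$ denotes constants that may change from line to line. The derivative estimate in the first proof is the one used in Yomdin–Gromov parametrizations [10].

**2.1. Lemma.** *Given $m\ge0$, $D\ge1$ and $0<\delta\le1$, there is $K$ with the following property. Let $\Omega\subset(-D,D)^m$ be open, let $h:\Omega\to\mathbb R$ be a $C^1$ semialgebraic function of complexity at most $D$ with $\|\nabla h\|\le D$, and let $0<\kappa<1/2$. Then there is a family of at most $K\kappa^{-\delta}$ functions in $DC(K)$ such that, at each point of $\Omega$ outside a set of measure at most $K\kappa$, some member differs from $h$ by at most $K\kappa$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Constants depend only on $m,D,\delta$.

Fix an integer $R\ge3/\delta$. Let $\Omega'$ be the set of points near which $h$ is $C^{R+1}$ and each derivative $\partial_i^jh$, for $i\le m$ and $1\le j\le R+1$, has constant sign, possibly zero. This set is open and has full measure in $\Omega$. Let $r(p)$ be the $\ell_1$-distance from $p$ to $\mathbb R^m\setminus\Omega'$.

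If a function of one variable is bounded in absolute value by $B$ on $[t-l,t+l]$ and has a monotone derivative there, its derivative at $t$ is bounded by $2B/l$. Apply this successively to $\partial_ih,\dots,\partial_i^{R-1}h$ on the coordinate line through $p$, with $l=r(p)/R$. We obtain
$$|\partial_i^Rh(p)|\le C\,r(p)^{1-R}\qquad(p\in\Omega'). \tag{4}$$

Moving one coordinate of $p\in\Omega'$ towards a nearest point of the complement decreases $r$ at unit speed. Thus, wherever $r$ is differentiable in $\Omega'$, one of its partial derivatives is $\pm1$. Up to a null set, $\Omega'$ is therefore covered by boundedly many open cells on each of which, after permuting and reflecting coordinates,
$$r(p',t)=t-g(p').$$
Here $g$ is a $C^1$ function of bounded complexity and bounded gradient on the base $\Omega_0$ of the cell. It suffices to treat one cell. We discard the points where $r\le\kappa$, which have measure at most $C\kappa$.

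Put $M=2R\kappa^{-\delta/3}$. Cover $[\kappa,D]$ by intervals $[\sigma,\sigma+\omega]$ with $\sigma=\kappa(1+1/M)^j\le D$ and $\omega=\sigma/M$. There are at most $C\kappa^{-2\delta/3}$ of them. Fix one, and define
$$h_i(p')=h(p',g(p')+\sigma-i\omega),\qquad 0\le i<R,$$
on the open subset of $\Omega_0$ where the argument lies in $\Omega$. These functions are $C^1$, with bounded complexity and bounded gradient.

Suppose that $p=(p',t)$ is in the cell and $r(p)\in[\sigma,\sigma+\omega]$. The $R$ points used to define the $h_i(p')$ lie on the vertical line through $p$, within $R\omega\le\sigma/2$ of $p$. On that segment $r\ge\sigma/2$. Let $\ell_i$ be the Lagrange polynomials for the nodes $0,-1,\dots,-(R-1)$. By (4),
$$\Big|h(p)-\sum_{i}\ell_i\Big(\frac{r(p)-\sigma}{\omega}\Big)h_i(p')\Big|\le C\omega^R\sigma^{1-R}\le CM^{-R}\le C\kappa.$$

Choose a compactly supported $C^\infty$ function $\Psi$ on $\mathbb R^R$ that equals $\sum_{i\ge1}\ell_i(v_0)v_i$ when $|v_0|\le1$ and all $|v_i|\le DR$. Since $\sum\ell_i=1$ and $|h_i(p')-h_0(p')|\le DR\omega$, the interpolating sum equals
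$$h_0+\omega\Psi\Big(\frac{t-g-\sigma}{\omega},\frac{h_1-h_0}{\omega},\dots,\frac{h_{R-1}-h_0}{\omega}\Big). \tag{5}$$
Adding a large multiple of $\sqrt{1+\|\cdot\|^2}$ makes $\Psi$ convex. Hence $\omega\Psi(\cdot/\omega)\in DC(C)$, with $C$ independent of $\omega$.

Apply the induction hypothesis to $g,h_0,\dots,h_{R-1}$, with $\kappa^2$ in place of $\kappa$ and $\delta/(6R+6)$ in place of $\delta$. Substitute the resulting functions into (5) in all possible ways. This gives at most $C\kappa^{-\delta/3}$ functions in $DC(C)$. Unless $p'$ lies in a set of measure at most $C\kappa^2$, one of them is within $C\kappa$ of $h(p)$. Taking all the intervals together gives at most $C\kappa^{-\delta}$ functions and an exceptional set of measure at most $C\kappa$. $\square$

Now fix $N\ge1$. Let $\nu:\mathbb R^N\to\mathbb R^m$ list all monomials of degrees $1,\dots,\max\{k,2\}$, so that $p\in\mathbb R^m$ is the coefficient vector of the polynomial $\langle p,\nu(\cdot)\rangle$.

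**2.2. Lemma.** *For $0<\delta\le1$ there is $K$ such that, for every small $\varepsilon>0$, some family of at most $K\varepsilon^{-\delta}$ pairs $(\theta_1,\theta_2)$ of $K$-Lipschitz convex functions on $\mathbb R^m$ has the following property. Whenever*
$$\xi\in[0,1]^N,\qquad\|p\|\le2,\qquad\|\nabla\nu(\xi)^*p\|\le\varepsilon,$$
*there are a pair in the family, a point $\tilde p$, and $\zeta_i\in\partial\theta_i(\tilde p)$ such that*
$$\|\tilde p-p\|+\|\zeta_1-\zeta_2-\nu(\xi)\|+|\theta_1(\tilde p)-\theta_2(\tilde p)-\langle p,\nu(\xi)\rangle|\le K\varepsilon.$$

*Proof.* We first extend Lemma 2.1 to gradients. Fix $h$ as in that lemma and $0<\delta_0\le1$. Apply the lemma with $\kappa^6$ and $\delta_0/6$ to obtain at most $C\kappa^{-\delta_0}$ functions $\theta=\theta_1-\theta_2$.

On any coordinate line, $\Omega$ consists of boundedly many intervals, and the right derivative of $\psi=h-\theta$ has total variation at most $C$ on them. After removing finitely many points, we can split them into at most $C\kappa^{-2}$ intervals on each of which $\psi'$ oscillates by at most $\kappa^2$. If $|\psi'|>2\kappa^2$ somewhere on such an interval, then $\psi$ is monotone there with $|\psi'|\ge\kappa^2$. The part of that interval where $|\psi|\le C\kappa^6$ then has length at most $C\kappa^4$.

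Discard these parts for all intervals, lines, directions and functions $\theta$. The points where $|\psi|\le C\kappa^6$ and some partial derivative exceeds $2\kappa^2$ in absolute value thus have total measure at most $C\kappa^{2-\delta_0}$. Consequently, at each point of $\Omega$ outside a set of measure $C\kappa$, some pair $\theta_1,\theta_2$ is differentiable and satisfies
$$|h-\theta|+\|\nabla h-\nabla\theta\|\le C\kappa. \tag{6}$$

Write $p=(p^1,p^2)$, where $p^1\in\mathbb R^N$ holds the linear coefficients. Let $\Lambda(\xi,p^2)$ be the unique vector with second component $p^2$ whose polynomial has a critical point at $\xi$. Then $\Lambda:\mathbb R^m\to\mathbb R^m$ is polynomial. Its Jacobian determinant $\Delta$ is, up to sign, the Hessian determinant of $\langle p,\nu\rangle$ at $\xi$, so $\Delta\not\equiv0$. Equivalence of norms on polynomials of bounded degree gives $c>0$ such that, with $M=m+\deg\Delta$,
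$$\int_B|\Delta|\ge c\varepsilon^{M} \tag{7}$$
for every ball $B$ of radius $\varepsilon\le1$.

Fix a large open ball $B_0$. On $B_0\cap\{\Delta\ne0\}$ the fibers of $\Lambda$ are finite. Outside a null set of $p$, they are enumerated by finitely many $C^1$ semialgebraic maps $p\mapsto(\xi_l(p),p^2)$, defined on bounded open sets $\Omega_l$. Since $\xi_l(p)$ is a critical point of $\langle p,\nu\rangle$, the function
$$h_l(p)=\langle p,\nu(\xi_l(p))\rangle$$
has the bounded gradient $\nu(\xi_l(p))$. Apply (6) to every $h_l$, with $\kappa=\varepsilon^{M+1}$ and $\delta_0=\delta/(M+1)$. This produces at most $C\varepsilon^{-\delta}$ pairs and exceptional sets $E_l$ with $\sum|E_l|\le C\varepsilon^{M+1}$.

Given $\xi$ and $p$ as in the statement, let $B\subset B_0$ be the ball of radius $\varepsilon$ about $(\xi,p^2)$. For small $\varepsilon$, the area formula and (7) give
$$\sum_l\big|\{\tilde p\in\Omega_l:(\xi_l(\tilde p),\tilde p^2)\in B\}\big|\ge c\varepsilon^M>\sum_l|E_l|.$$
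So there are $l$ and $\tilde p\in\Omega_l\setminus E_l$ with $(\xi_l(\tilde p),\tilde p^2)\in B$. Since $\|\Lambda(\xi,p^2)-p\|=\|\nabla\nu(\xi)^*p\|\le\varepsilon$, we have $\|\tilde p-p\|\le C\varepsilon$. The other two estimates follow from (6), with $\zeta_i=\nabla\theta_i(\tilde p)$. $\square$

The next lemma is a version for functions of the cap covering argument of [9].

**2.3. Lemma.** *Let $g_1,g_2$ be $K$-Lipschitz convex functions on $\mathbb R^r$, and let $0<\varepsilon\le1$. Let $T$ be the set of $(a,t)\in\mathbb R^r\times\mathbb R$ for which there are $p\in K\mathbb B$ and $z_i\in\partial_\varepsilon g_i(p)$ with*
$$\|a-z_1+z_2\|\le\varepsilon,\qquad|t-\langle p,a\rangle+g_1(p)-g_2(p)|\le\varepsilon.$$
*Then $|T|\le C\varepsilon$, where $C$ depends only on $r$ and $K$.*

*Proof.* At a point of $K\mathbb B$, every vector of $\varepsilon\mathbb B$ is a $2K\varepsilon$-subgradient of $\varepsilon\|\cdot\|$. Replace $g_1$ by $g_1+\varepsilon\|\cdot\|$, and then $\varepsilon$ by $(2K+1)\varepsilon$. We may thus assume that $a=z_1-z_2$ and that, with $g=g_1+g_2$, the sets
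$$D(p)=\partial_{2\varepsilon}g(p),\qquad p\in K\mathbb B,$$
contain balls of a common positive radius. They all lie in $(2K+1)\mathbb B$.

By John's theorem there are points $o_p$ and ellipsoids $E_p$ centered at zero, with volumes bounded away from zero, such that
$$o_p+E_p\subset D(p)\subset o_p+rE_p.$$
Choose a maximal finite set $P\subset K\mathbb B$ for which the sets $o_q+\frac12E_q$, $q\in P$, are disjoint. Then $\sum_{q\in P}|E_q|\le C$.

Let $(a,t)\in T$, with corresponding $p,z_1,z_2$. By maximality there are $q\in P$ and $z_0\in(o_p+\frac12E_p)\cap D(q)$. The affine function
$$\ell(z)=g(q)-g(p)-\langle q-p,z\rangle$$
satisfies $\ell\ge-2\varepsilon$ on $D(p)$ and $\ell(z_0)\le2\varepsilon$. For $z\in D(p)$, the point $z_0-(z-z_0)/(2r+1)$ also lies in $D(p)$. It follows that $\ell\le(8r+6)\varepsilon$ on $D(p)$.

Put $e_i(p,z)=g_i(p)+g_i^*(z)-\langle p,z\rangle\ge0$, so that $z\in\partial_\varepsilon g_i(p)$ means $e_i(p,z)\le\varepsilon$. Since $z_1+z_2\in D(p)$, with $c=8r+8$ we have
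$$e_1(q,z_1)+e_2(q,z_2)=e_1(p,z_1)+e_2(p,z_2)+\ell(z_1+z_2)\le c\varepsilon.$$
Thus $z_i\in A_i:=\partial_{c\varepsilon}g_i(q)$.

The set $A_1+A_2$ lies in $\partial_{2c\varepsilon}g(q)$. By convexity, this lies in the dilation of $D(q)$ by the factor $c$ about any point of $\partial g(q)$. Moreover $A_1-A_2$ lies in a translate of $(A_1+A_2)-(A_1+A_2)$. Hence $a$ belongs to the set $A_1-A_2$, which depends only on $q$ and has measure at most $C|E_q|$.

Finally,
$$\langle p,a\rangle-g_1(p)+g_2(p)=g_1^*(z_1)-g_2^*(z_2)-e_1(p,z_1)+e_2(p,z_2),$$
and the same identity holds with $q$ in place of $p$. Therefore $|t-\langle q,a\rangle+g_1(q)-g_2(q)|\le C\varepsilon$. Fubini's theorem gives $|T|\le C\varepsilon\sum_q|E_q|\le C\varepsilon$. $\square$

**2.4. Lemma.** *Let $\gamma_1,\gamma_2$ be $1$-Lipschitz convex functions on $\mathbb R^m$. Let $T$ be the set of $(a_1,a_2,t)\in\mathbb B\times\mathbb B\times\mathbb R$ for which there are $\xi\in[0,1]^N$ and $p_i\in\partial_\varepsilon\gamma_i(\nu(\xi)+a_i)$ with*
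$$\|\nabla\nu(\xi)^*(p_1-p_2)\|\le\varepsilon,\qquad|t-\gamma_1(\nu(\xi)+a_1)+\gamma_2(\nu(\xi)+a_2)|\le\varepsilon.$$
*For each $0<\delta\le1$ and all small $\varepsilon>0$, one has $|T|\le C\varepsilon^{1-\delta}$, uniformly in $\gamma_1,\gamma_2$.*

*Proof.* The functions
$$\sigma_i(p)=\max\{\langle p,c\rangle-\gamma_i(c):\|c\|\le\sqrt m+1\}$$
are convex and $(\sqrt m+1)$-Lipschitz. Consider a point of $T$ and put $c_i=\nu(\xi)+a_i$. Then $\|p_i\|\le1$ and
$$0\le\sigma_i(p_i)-\langle p_i,c_i\rangle+\gamma_i(c_i)\le\varepsilon. \tag{8}$$
Since $\sigma_i\ge\langle\cdot,c_i\rangle-\gamma_i(c_i)$, the vector $c_i$ is an $O(\varepsilon)$-subgradient of $\sigma_i$ at every point within $O(\varepsilon)$ of $p_i$.

Apply Lemma 2.2 to $\xi$ and $p_1-p_2$. For the resulting pair $(\theta_1,\theta_2)$, define convex functions on $\mathbb R^{2m}$ by
$$g_1(p',p'')=\sigma_1(p')+\theta_2(p'-p''),\qquad g_2(p',p'')=\sigma_2(p'')+\theta_1(p'-p'').$$
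At $\bar p=(\tilde p+p_2,p_2)$ they have the respective $O(\varepsilon)$-subgradients
$$z_1=(c_1+\zeta_2,-\zeta_2),\qquad z_2=(\zeta_1,c_2-\zeta_1).$$
With $a=(a_1,-a_2)$ we have $z_1-z_2=a+O(\varepsilon)$. By (8),
$$
\begin{aligned}
t&=\langle p_1,a_1\rangle-\langle p_2,a_2\rangle+\langle p_1-p_2,\nu(\xi)\rangle-\sigma_1(p_1)+\sigma_2(p_2)+O(\varepsilon)\\
&=\langle\bar p,a\rangle-g_1(\bar p)+g_2(\bar p)+O(\varepsilon).
\end{aligned}
$$
By Lemma 2.3, each of the $O(\varepsilon^{-\delta})$ pairs accounts for a part of $T$ of measure $O(\varepsilon)$. $\square$

To use this estimate in Banach spaces we need a substitute for Lebesgue measure. Let $H:\mathbb R^N\to Z$ be a $C^k$ mapping into a Banach space, and let $Q_0$ be a compact cube. We call a tight Borel probability measure $\mu$ on $Z$ *adapted* to $H$ on $Q_0$ if there is $C$ such that $\mu(E+h)\le C\mu(E)$ for all Borel sets $E$ and all
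$$h=\sum_{1\le|\beta|\le k}t_\beta\,\partial^\beta H(w),\qquad w\in Q_0,\quad|t_\beta|\le1. \tag{9}$$

**2.5. Lemma.** *If $\dim Z<\infty$, the probability measure with density proportional to $e^{-\|z\|}$ is adapted. If $H$ is $C^\infty$, an adapted measure exists for any Banach space $Z$.*

*Proof.* The first assertion holds because the vectors (9) are bounded.

For the second, multiply $H$ by a cutoff and expand it in a real Fourier series. Near $Q_0$ we obtain $H=\sum_i\chi_ia_i$, where $a_i\ne0$, the norms $\|a_i\|$ decrease faster than any power of the frequency, and each derivative of $\chi_i$ grows at most polynomially in the frequency. Put $v_i=a_i/\|a_i\|^{1/2}$. Then $\sum\|v_i\|<\infty$, and every vector (9) has the form $\sum c_iv_i$ with $\sum|c_i|\le C$.

Let $\mu$ be the law of $\sum\zeta_iv_i$, where the $\zeta_i$ are independent with density $e^{-|t|}/2$. Translating $(\zeta_i)$ by $\pm(c_i)$ multiplies its law by a density at most $\exp\sum|c_i|$. Hence $\mu$ is adapted. $\square$

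The last lemma concerns Lagrange systems whose multipliers may be either outward or inward normals. Its data are:

- Banach spaces $Z_1,\dots,Z_r$, with product $Z$;
- $C^{k,\alpha}$ mappings $H_0:\mathbb R^N\to\mathbb R$ and $H=(H_1,\dots,H_r):\mathbb R^N\to Z$;
- closed convex sets $C_j\subset Z_j$ and a nonempty closed set $S\subset\prod C_j$;
- a compact cube $Q_0$ and a number $K>0$.

For $z\in Z$, let $W(z)$ be the set of $w\in Q_0$ such that $H(w)+z\in S$ and there are $p_j\in Z_j^*$ with
$$\nabla H_0(w)+\sum_j\nabla H_j(w)^*p_j=0,\qquad\|p_j\|\le K,\qquad p_j\in\pm N(C_j;H_j(w)+z_j). \tag{10}$$
The sign may depend on $j$. Weak* compactness of the multipliers shows that $W$ has closed graph. The measures of the compact sets considered below are therefore upper semicontinuous functions of the parameter, and in particular Borel.

**2.6. Lemma.** *Let $\mu=\bigotimes\mu_j$, where $\mu_j$ is adapted to $H_j$ on $Q_0$. Suppose that, for some $l\ge0$,*
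$$\mu\{z:\operatorname{dist}(z+h,S)\le\rho\}\le C\rho^l\qquad(h\in Z,\ \rho>0). \tag{11}$$
*Then for each $0<\delta\le1$ and all small $\varepsilon>0$,*
$$\int_Z\big|H_0(W(z))+[-\varepsilon,\varepsilon]\big|\,d\mu(z)\le C\varepsilon^{1-\delta-(N-l)/s}.$$

*Proof.* We may fix the signs in (10). Let $J_1$ and $J_2$ be the sets of indices with signs $+$ and $-$. Put $\rho=\varepsilon^{1/s}$, and cover $Q_0$ by at most $C\rho^{-N}$ cubes $Q=w_Q+\rho[0,1]^N$ with $w_Q\in Q_0$. For one such cube let
$$V(z)=\big|H_0(W(z)\cap Q)+[-\varepsilon,\varepsilon]\big|.$$
It suffices to prove that $\int V\,d\mu\le C\rho^l\varepsilon^{1-\delta}$, with $C$ independent of $Q$.

For $0\le j\le r$, Taylor's formula gives
$$H_j(w_Q+\rho\xi)=H_j(w_Q)+T_j\nu(\xi)+R_j(\xi),\qquad\|R_j\|+\|\nabla R_j\|\le C\varepsilon\ \text{ on }[0,1]^N,$$
where
$$T_ja=\sum_{1\le|\beta|\le k}a_\beta\,\rho^{|\beta|}\,\partial^\beta H_j(w_Q)/\beta!.$$
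Fix $z$. For $a=(a_1,a_2)\in\mathbb B\times\mathbb B$, define $h(a)\in Z$ by $h(a)_j=T_ja_i$ when $j\in J_i$. Set
$$
\begin{aligned}
\gamma_1(c)&=H_0(w_Q)+T_0c+K\sum_{j\in J_1}\operatorname{dist}\big(H_j(w_Q)+z_j+T_jc,\,C_j\big),\\
\gamma_2(c)&=K\sum_{j\in J_2}\operatorname{dist}\big(H_j(w_Q)+z_j+T_jc,\,C_j\big).
\end{aligned}
$$
These functions are convex. Since $\|T_j\|\le C\rho$, they are $1$-Lipschitz for small $\varepsilon$, uniformly in $z$ and $Q$.

Suppose that $w=w_Q+\rho\xi\in W(z+h(a))\cap Q$, with multipliers $p_j$. A normal to $C_j$ of norm at most $K$ is a subgradient of $K\operatorname{dist}(\cdot,C_j)$. Identifying the linear form $T_0$ with a vector, we deduce from the bound on $R_j$ that
$$\pi_1=T_0+\sum_{j\in J_1}T_j^*p_j,\qquad\pi_2=-\sum_{j\in J_2}T_j^*p_j$$
satisfy $\pi_i\in\partial_{C\varepsilon}\gamma_i(\nu(\xi)+a_i)$. The same bound gives
$$\gamma_1(\nu(\xi)+a_1)-\gamma_2(\nu(\xi)+a_2)=H_0(w)+T_0a_1+O(\varepsilon).$$
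By (10) and the bound on $\nabla R_j$, we also have $\|\nabla\nu(\xi)^*(\pi_1-\pi_2)\|\le C\varepsilon$. Translation by $T_0a_1$ does not change length, so Lemma 2.4 yields
$$\int_{\mathbb B\times\mathbb B}V(z+h(a))\,da\le C\varepsilon^{1-\delta}.$$

This integral vanishes unless $\operatorname{dist}(z+H(w_Q),S)\le C\rho$. Adaptedness gives $\int V\,d\mu\le C\int V(z+h(a))\,d\mu(z)$ for every $a$. Averaging over $a$ and using (11), we obtain $\int V\,d\mu\le C\rho^l\varepsilon^{1-\delta}$. $\square$

**2.7. Theorem.** *Assume (A), and let $s=k+\alpha>n-d+1$.*

*(a) For almost every $\tau$, the critical values of $\varphi_\tau$ form a Lebesgue null subset of $\mathbb R^d$, which has Hausdorff dimension at most $n/s$ if $d=1$. In particular, for such $\tau$ and almost every $v\in\mathbb R^d$, the mapping $\varphi_\tau$ is metrically regular at every solution of $\varphi_\tau(x)=v$.*

*(b) Suppose in addition that $f_j$ is definable or $Y_j=\mathbb R$ whenever some $F_i$ depends on $u_j$. Then the same measure and dimension conclusions hold for the Clarke critical values.*

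*Proof.* Let $x$ be critical in case (a), or Clarke critical in case (b). By Proposition 1.1 there are $\eta\ne0$ and $p_1,\dots,p_L$ such that
$$\nabla G(w)^*\eta+\sum_j\nabla\widehat F_j(w)^*p_j=0. \tag{12}$$
In case (a), each $p_j$ has the form $\lambda_j(q_j,-1)$ with $q_j\in\partial f_j(c_j)$. In case (b), the tuple $(p_j)$ is a convex combination of tuples furnished by Proposition 1.1(b). After rescaling (12) and permuting the coordinates of $\mathbb R^d$, we may assume that $\eta_d=1$.

We claim that each index $j$ is of one of two types.

- **Type I.** The function $f_j$ is convex, and $p_j=\lambda_j(q_j,-1)$ with $\lambda_j\in\mathbb R$ and $q_j\in\partial f_j(c_j)$.
- **Type II.** The space $Y_j$ is finite-dimensional, $(c_j,f_j(c_j))=\psi_j(v_j)$ for some $v_j$, and $\nabla\psi_j(v_j)^*p_j=0$. Here $\psi_j:\mathbb R^{e_j}\to Y_j\times\mathbb R$ is $C^{k+1}$, $e_j\le\dim Y_j$, and $\psi_j$ belongs to a countable family depending only on $f_j$.

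If $f_j$ is definable, cover the manifolds of Theorem 1.2 by countably many parametrizations; this gives type II. For the remaining indices, case (a) gives type I.

In case (b), suppose first that no $F_i$ depends on $u_j$. Then $\lambda_j$ is the same in all the tuples being averaged, and convexity of $\partial f_j(c_j)$ gives type I. Otherwise $f_j$ is a convex function on $\mathbb R$. If it is differentiable at $c_j$, then $q_j$ is the same in all the tuples, and we again have type I. Its corners are countable and give type II with $e_j=0$. This proves the claim.

We now write (12) as a system (10). Its variables are $w$ and the $v_j$ of type II, so that $N=n+L+\sum e_j$. Choose an integer $K$ bounding the norms of all the $p_j$, of the $q_j$ of type I, and of $\eta$. Choose a cube $Q_0$ with integer vertices containing $(w,(v_j))$. Put $H_0=G_d$, and define the constraints as follows.

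For $j$ of type I, the function $f_j^K(c)=\inf_{c'}\{f_j(c')+K\|c-c'\|\}$ is finite and $K$-Lipschitz, and it agrees with $f_j$ at $c_j$. Take
$$H_j=\widehat F_j,\qquad C_j=\operatorname{epi}f_j,\qquad S_j=C_j\cap\operatorname{graph}f_j^K.$$
For $j$ of type II, take
$$H_j=\widehat F_j(w)-\psi_j(v_j),\qquad C_j=S_j=\{0\}.$$
For $1\le i<d$, take $H_{L+i}=G_i$ and $C_{L+i}=S_{L+i}=\{0\}$, with multiplier $\eta_i$.

Let $S=\prod S_j$, and write the parameter as $z=(\tau,z')$ with $z'\in\mathbb R^{d-1}$. By construction, $\varphi_\tau(x)$ belongs to the compact set
$$E(\tau)=\{(-z',t):z'\in\mathbb R^{d-1},\ t\in H_0(W(\tau,z'))\}.$$
The systems obtained in this way form a countable collection independent of $\tau$. It is therefore enough to treat one of them.

Use Lemma 2.5 to choose an adapted measure on each $Y_j$ and each real factor, and let $\mu$ be their product. The measures on finite-dimensional factors have bounded positive densities. Thus the $\rho$-neighborhood of any translate of $S_j$ has measure $O(\rho)$ for type I, because $S_j$ lies in a Lipschitz graph. It has measure $O(\rho^{\dim Y_j+1})$ for type II, and $O(\rho)$ for each of the last $d-1$ constraints. Hence (11) holds with
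$$l=L+d-1+\sum_{\text{type II}}\dim Y_j,\qquad\text{so that}\qquad N-l\le n-d+1.$$
Lemma 2.6 gives
$$\int\big|H_0(W(z))+[-\varepsilon,\varepsilon]\big|\,d\mu(z)\le C\varepsilon^{1-\delta-(n-d+1)/s}. \tag{13}$$

For small $\delta$ the exponent is positive, so $|H_0(W(z))|=0$ for $\mu$-almost every $z$. The law of $z'$ has a positive density. By Fubini's theorem, the Borel set $\{\tau:|E(\tau)|>0\}$ is therefore null for the law of $\tau$. Every translate of $\mu$ satisfies the same hypotheses, so this set is shy.

Finally let $d=1$ and $\varepsilon_i=2^{-i}$. By (13), applied to $\mu$ and its translates,
$$\sum_i\varepsilon_i^{\,n/s+2\delta-1}\,\big|E(\tau)+[-\varepsilon_i,\varepsilon_i]\big|<\infty$$
outside a shy set. For such $\tau$, the set $E(\tau)$ can be covered by $O(\varepsilon_i^{-n/s-2\delta})$ intervals of length $\varepsilon_i$. Letting $\delta$ tend to zero along a sequence proves the dimension bound. $\square$

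Continuity of the convex functions is needed in part (a) only to relate criticality to the limiting subdifferential and to metric regularity. If they are merely proper and lower semicontinuous, define $\varphi_\tau$ where all the $u_j$ are finite, and define $A_q$ using convex subgradients. The proof of the measure and dimension bounds in (a) is then unchanged.

In the following corollary, a single choice of $\tau$ serves for all starting points and all admissible step sizes.

**2.8. Corollary.** *Let $d=1$, and assume the hypotheses of Theorem 2.7(b). For almost every $\tau$, every sequence (3) for $\varphi_\tau$ that satisfies the conditions of Theorem 1.3 almost surely has convergent function values and only Clarke critical cluster points.*

*Proof.* By Theorems 1.3 and 2.7, it suffices to show that $\varphi_\tau$ admits a chain rule. Along an absolutely continuous curve, $x$ and all the $u_j$ and $c_j$ are differentiable at almost every $t$. If $f_j$ is convex and $q_j\in\partial f_j(c_j(t))$, then $f_j(c_j(\cdot))-\langle q_j,c_j(\cdot)\rangle$ has a minimum at $t$. Hence $u_j'(t)=\langle q_j,c_j'(t)\rangle$. For definable $f_j$ the same identity holds almost everywhere by Theorem 1.3. Thus $(\varphi_\tau\circ x)'(t)=A_qx'(t)$ for every $q$, and Proposition 1.1(a) completes the proof. $\square$

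We end with examples showing the role of the hypotheses. The first is a standard variant of Whitney's construction [18].

**2.9. Example.** Let $b>2^s$, and let
$$E_b=\Big\{\sum_{j\ge1}\epsilon_jb^{-j}:\epsilon_j\in\{0,1\}\Big\}.$$
This set is null, and the lengths $\ell$ of its gaps satisfy $\sum\ell^{1/s}<\infty$. Place disjoint intervals of lengths $\ell^{1/s}$ in a bounded segment, in the order of the gaps. On each interval put a rescaled copy of a fixed nonnegative smooth bump, with integral $\ell$. The primitive $h$ of their sum, normalized to vanish on the left, is $C^{k,\alpha}$, and every point of $E_b$ is a critical value of $h$.

The critical values of
$$\Phi(x)=\sum_{i=1}^n2^{i-1}h(x_i)$$
include all sums $\sum_j\epsilon_jb^{-j}$ with digits in $\{0,\dots,2^n-1\}$. If $s<n$, the choice $b=2^n$ gives the whole of $[0,1]$. Taking the product with the identity of $\mathbb R^{d-1}$ shows that the threshold in Theorem 2.7 cannot be lowered. If $s>n$, these sums form a set of dimension $n\log2/\log b$, which tends to $n/s$ as $b$ decreases to $2^s$.

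Now take $k=\alpha=1$, $n=3$ and $b=8$. For large $M$ the function $f=\Phi+M\|\cdot\|^2$ is convex. Thus $\Phi=f-M\|\cdot\|^2$ has the form (1) with polynomial smooth data, and $\tau=0$ is exceptional. Also $\Phi$ is $C^{1,1}$, hence primal lower-nice, and every translate of its graph has an interval of critical values. Convexity in (A) therefore cannot be weakened to the primal lower-nice property.

**2.10. Example.** Keep the $C^{1,1}$ function $h$ with $b=8$. For large $M$, the function
$$f(a,c)=|c-h(a)|+Ma^2$$
is the maximum of two convex functions on $\mathbb R^2$. On $\mathbb R^9$ consider
$$\varphi_0=\sum_{i=1}^32^{i-1}\big(c_i+|f(a_i,c_i)-r_i|\big).$$
This has the form (1), with three copies of $f$, three absolute values, and linear $F_j$ and $G$. Changing $\tau$ only translates the nine variables and adds a constant.

Consider the function $c+|f(a,c)-r|$ at a point where $h'(a)=0$, $c=h(a)$ and $r=f(a,c)$. Its value there is $h(a)$. Its gradient tends to $(-2Ma,0,1)$ from the region $\{c>h(a),\ f<r\}$, and to $(2Ma,0,-1)$ from the region $\{c<h(a),\ f>r\}$. Taking these limits simultaneously in the three blocks gives two opposite limiting gradients of $\varphi_0$. Its Clarke critical values therefore contain $E_8+2E_8+4E_8=[0,1]$.

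Thus every $\varphi_\tau$ has an interval of Clarke critical values, and the condition $Y_j=\mathbb R$ in Theorem 2.7(b) cannot be replaced by $\dim Y_j\le2$.

## REFERENCES

[1] **L. Barbet, M. Dambrine, A. Daniilidis and L. Rifford**, Sard theorems for Lipschitz functions and applications in optimization, Israel J. Math. 212 (2016), 757–790.

[2] **S.M. Bates**, Toward a precise smoothness hypothesis in Sard's theorem, Proc. Amer. Math. Soc. 117 (1993), 279–283.

[3] **J. Bochnak, M. Coste and M.-F. Roy**, Real algebraic geometry, Springer, Berlin (1998).

[4] **J. Bolte, A. Daniilidis, A. Lewis and M. Shiota**, Clarke subgradients of stratifiable functions, SIAM J. Optim. 18 (2007), 556–572.

[5] **F.H. Clarke**, Optimization and nonsmooth analysis, Wiley, New York (1983).

[6] **C. Combari, A. Elhilali Alaoui, A. Levy, R. Poliquin and L. Thibault**, Convex composite functions in Banach spaces and the primal lower-nice property, Proc. Amer. Math. Soc. 126 (1998), 3701–3708.

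[7] **D. Davis, D. Drusvyatskiy, S. Kakade and J.D. Lee**, Stochastic subgradient method converges on tame functions, Found. Comput. Math. 20 (2020), 119–154.

[8] **D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis**, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016), 513–534.

[9] **G. Ewald, D.G. Larman and C.A. Rogers**, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika 17 (1970), 1–20.

[10] **M. Gromov**, Entropy, homology and semialgebraic geometry, Astérisque 145–146 (1987), 225–240.

[11] **B.R. Hunt, T. Sauer and J.A. Yorke**, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, Bull. Amer. Math. Soc. 27 (1992), 217–238.

[12] **A.D. Ioffe**, A Sard theorem for tame set-valued mappings, J. Math. Anal. Appl. 335 (2007), 882–901.

[13] **D. Pavlica and L. Zajíček**, Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$, Indiana Univ. Math. J. 55 (2006), 1195–1207.

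[14] **D. Pokorný and J. Rataj**, Normal cycles and curvature measures of sets with d.c. boundary, Adv. Math. 248 (2013), 963–985.

[15] **R.T. Rockafellar and R.J.-B. Wets**, Variational analysis, Springer, Berlin (1998).

[16] **A. Sard**, The measure of the critical values of differentiable maps, Bull. Amer. Math. Soc. 48 (1942), 883–890.

[17] **J.E. Spingarn and R.T. Rockafellar**, The generic nature of optimality conditions in nonlinear programming, Math. Oper. Res. 4 (1979), 425–430.

[18] **H. Whitney**, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935), 514–517.

[19] **Y. Yomdin**, The geometry of critical and near-critical values of differentiable mappings, Math. Ann. 264 (1983), 495–515.
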